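# The Exact Complexity of Information Coverage Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information coverage maximization asks for $k$ seed nodes that maximize the expected number of active nodes plus $\lambda$ times the expected number of informed nodes. In the independent cascade model and the linear threshold model, the problem is known to be NP-hard and its objective is known to be #P-hard. We determine its complexity exactly. In both models and for every rational $\lambda\in[0,1]$, it is $\mathrm{NP}^{\mathrm{PP}}$-complete under many-one reductions, even on undirected networks. The case $\lambda=0$ is classical influence maximization. We also prove that comparing the coverage of a given seed set with a threshold is PP-complete, and we find the exact depth at which these results start to hold on acyclic networks.

## 1 Introduction

A message in a social network reaches two kinds of people: those who pass it on, and those who only see it. The *Independent Cascade* (IC) and *Linear Threshold* (LT) models describe the first kind, the active nodes. *Influence Maximization* asks for $k$ seeds that maximize their expected number [Kempe et al. 2003]. Wang et al. [2015] also counted the second kind, the informed nodes, with a weight $\lambda\in[0,1]$. For the resulting *Information Coverage Maximization* problem they proved, in both models, that optimization is NP-hard and that the objective is #P-hard and submodular.

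These lower bounds do not determine the complexity of the problem. Recall that

$$\mathrm{NP}\subseteq\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}\subseteq\mathrm{NP}^{\mathrm{PP}}$$

[Toda 1991]. The known bounds therefore leave open whether an exact evaluator for the objective would suffice to find optimal seeds in polynomial time. We show that it would not, unless $\mathrm P^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$.

The main obstacle concerns signs. Counting reductions for these models evaluate many networks and combine the values with positive and negative coefficients. An instance of the maximization problem is a single network, in which contributions only add. We show how to carry out the whole signed computation inside one network, simultaneously for exponentially many seed sets. This gives the following results.

- In both models and for every rational $\lambda\in[0,1]$, maximization is $\mathrm{NP}^{\mathrm{PP}}$-complete and threshold evaluation is PP-complete, even on undirected networks.
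- On acyclic networks, both results hold from a critical depth onward, and below it the objective is computable in polynomial time. In particular, informed nodes move the acyclic LT problem from NP to $\mathrm{NP}^{\mathrm{PP}}$-complete.
- On directed networks, completeness persists when every IC probability is $1/2$, or when the LT weights are written in unary.
- Predicting the output of the exact greedy algorithm is $\mathrm P^{\mathrm{PP}}$-complete in the IC model, and in the LT model with $\lambda>0$.

**Overview.** Section 2 reviews earlier work. Section 3 defines the problems and classifies them. Section 4 treats the greedy algorithm, and Section 5 concludes.

## 2 Related Work

Kempe et al. [2003] proved that influence maximization is NP-hard and that the greedy algorithm achieves the ratio $1-1/e-\epsilon$. This ratio is optimal in the IC model [Feige 1998] and can be attained in nearly linear time [Seddighin 2026]. The problem is APX-hard on undirected networks [Schoenebeck and Tao 2020] and on acyclic LT networks [Liu and Tao 2026].

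Computing the influence spread is #P-hard in both models [Chen et al. 2010a; 2010b]. On acyclic networks it is easy for LT [Chen et al. 2010b] and hard for IC [Nguyen and Zheng 2012]. For IC it is easy with two diffusion steps and hard with three (see Shen et al. [2026] and Požar [2026]). Wang et al. [2015], whose hardness theorems we strengthen, extended NP-hardness and #P-hardness to information coverage. None of these lower bounds goes beyond $\mathrm P^{\mathrm{PP}}$. To our knowledge, $\mathrm{NP}^{\mathrm{PP}}$-hardness was not known for any $\lambda$ in either model.

Our proofs use several classical tools. Interpolation and cut counting for reliability come from Valiant [1979] and Provan and Ball [1983]. Extrapolation along a line is as in Lipton [1991]. The telescoping in Lemma 2 is a hybrid argument whose coefficients follow Helmert's contrasts from statistics. The closest work on removing signs is that of Curticapean [2016], who writes a signed count of perfect matchings as a difference of two unsigned counts. A threshold or maximization problem needs a sum instead of a difference, and Lemma 2 provides one.

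## 3 Problem Formulation

We first state the problems and derive their complexity from an encoding property of the objective. We then prove that property, and finally restrict the parameters.

### 3.1 Problem Definition

A *network* is a directed graph $G=(V,E)$ with a rational parameter $x_e\in[0,1]$ on each arc. We use the live-arc form of the two models [Kempe et al. 2003].

- In the IC model, each arc $e$ is live independently with probability $x_e$.
- In the LT model, the parameters entering a node sum to at most 1. Each node independently makes at most one entering arc live, choosing $e$ with probability $x_e$.

Given seeds $S$, the *active* set $A$ consists of the nodes reachable from $S$ by live arcs. The *informed* set $L$ consists of the nodes outside $A$ that have an in-neighbour in $A$. As in Wang et al. [2015], an arc with parameter 0 still informs.

A network is *undirected* if its arcs form opposite pairs with equal parameters. We call such a pair an edge. The *depth* of an acyclic network is the number of arcs on a longest path.

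**Definition 1 (Weighted Information Coverage).** For a fixed rational $\lambda\in[0,1]$, let $W(S)=\mathbb E|A|+\lambda\,\mathbb E|L|$. The influence spread is $\sigma(S)=\mathbb E|A|$.

**Definition 2 (Decision Problems).** EVAL asks, given $(G,S,\theta)$, whether $W(S)\ge\theta$. MAX asks, given $(G,k,\theta)$, whether some $S$ with $|S|=k$ has $W(S)\ge\theta$.

Completeness always refers to polynomial-time many-one reductions. For a Boolean circuit $\varphi(y,z)$ with $y\in\{0,1\}^n$, put

$$f(y)=\#\{z:\varphi(y,z)=1\}.$$

Given $\varphi$ and an integer $m\ge0$, deciding whether $\max_y f(y)\ge m$ is $\mathrm{NP}^{\mathrm{PP}}$-complete [Torán 1991; Littman et al. 1998]. For $n=0$ it is PP-complete [Gill 1977].

**Definition 3 (Encoding).** An *encoding* of $f$ consists of a network, a budget $k$, seed sets $S_y$ of size $k$, and rationals $C$ and $\delta\in(0,1]$, such that every optimal seed set of size $k$ is some $S_y$, and

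$$W(S_y)=C+\delta f(y)\qquad\text{for all }y.$$

We require that $y$ and $S_y$ can be computed from each other in polynomial time.

**Definition 4 (Critical Depth).** The number $d^*$ is given by the following table.

| | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| IC | 3 | 3 | 4 |
| LT | $\infty$ | 3 | 3 |

### 3.2 Computational Complexity

Theorems 4 and 5 in Section 3.3 construct, in polynomial time, an undirected encoding of any $f$ and, when $d^*<\infty$, an acyclic encoding of depth $d^*$. The classification follows from them.

**Theorem 1.** *In both models and for every rational $\lambda\in[0,1]$, MAX is $\mathrm{NP}^{\mathrm{PP}}$-complete, even on undirected networks. Moreover, one call to an oracle that returns an optimal seed set suffices to decide any language in $\mathrm{NP}^{\mathrm{PP}}$.*

*Proof.* Let $q$ be a common denominator of the parameters. The live arcs can be generated from a uniformly random tuple over $\{1,\dots,q\}$. Hence $W(S)$, multiplied by the number of tuples and by the denominator of $\lambda$, is a #P function. So EVAL is in PP, and guessing $S$ puts MAX in $\mathrm{NP}^{\mathrm{PP}}$.

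For hardness, encode $f$ and take $\theta=C+\delta(m-\frac12)$. For the last claim, add a variable $y_0$ and encode the counting function that equals $2f(y)+1$ when $y_0=0$ and $2m$ when $y_0=1$. An optimal seed set has $y_0=0$ exactly when $\max f\ge m$. ∎

**Theorem 2.** *In both models and for every rational $\lambda\in[0,1]$, EVAL is PP-complete, even on undirected networks.*

*Proof.* Membership was shown above. For hardness, use the same threshold with $n=0$, when there is only one set $S_y$. ∎

**Theorem 3.** *Consider acyclic networks of depth at most $d$. If $d\ge d^*$, then MAX is $\mathrm{NP}^{\mathrm{PP}}$-complete and EVAL is PP-complete. If $d<d^*$, then $W$ is computable in polynomial time, so MAX is in NP.*

*Proof.* The first claim follows as above from the acyclic encoding. For the second, a non-seed $v$ contributes

$$(1-\lambda)\Pr[v\in A]+\lambda\Pr[\text{some in-neighbour of }v\text{ is in }A].\tag{1}$$

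In the LT model, acyclicity gives $\Pr[v\in A]=\sum_u x_{uv}\Pr[u\in A]$ [Chen et al. 2010b]. This settles $\lambda=0$. If $d\le2$, the in-neighbours of $v$ receive arcs only from sources. Their states are therefore independent, which gives the second term of (1).

In the IC model, let $Y$ be a set of non-seeds in which no path of three arcs ends. A shortest live path from $S$ to $Y$ has at most one interior node, so

$$\Pr[A\cap Y=\emptyset]=\prod_{e:S\to Y}(1-x_e)\prod_{a\notin S\cup Y}(1-\alpha_a\alpha'_a).$$

Here $\alpha_a$ is the probability that some arc from $S$ to $a$ is live, and $\alpha'_a$ is the probability that some arc from $a$ to $Y$ is live. Taking $Y=\{v\}$ gives the first term of (1) when $d\le2$. If some in-neighbour of $v$ is a seed, the second term is $\lambda$. Otherwise, taking $Y$ to be the set of in-neighbours gives it when $d\le3$. For $\lambda=1$ only the second term is present. ∎

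### 3.3 The Properties of Objective Functions

We use three elementary properties.

- The spread $\sigma$ is monotone and subadditive.
- For a fixed graph and seed set, $W(S)$ is a *multi-affine* polynomial in the arc parameters, meaning that it has degree at most one in each. This holds because it holds for the probability of each live-arc graph.
- If every parameter of a network with $\nu$ nodes changes by at most $\eta$, then $\sigma(S)$ changes by at most $\nu^3\eta$. Indeed, the two live-arc graphs can be coupled to differ with probability at most $\nu^2\eta$. We call this the *perturbation bound*.

We will evaluate polynomials at arbitrary rational points, including points that are not legal parameters. Call a function of $y$ a *combination* of polynomials $P_y$ if it equals

$$\gamma_0+\sum_{j=1}^J\gamma_jP_y(p_j),$$

where the rationals $\gamma_j$ and the rational points $p_j$ are independent of $y$ and computable in polynomial time.

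Suppose that the coordinates of $x$ are explicit Laurent polynomials of polynomial degree in at most three indeterminates. Interpolation on a grid of positive integers shows that each coefficient of $P_y(x)$ is a combination. The size of the grid depends only on the degree bounds.

The first lemma is the conflict graph construction of Feige et al. [1996].

**Lemma 1.** *From $\varphi$ one can compute in polynomial time a graph $H$ with $r$ vertices, an integer $s$, and distinct pairwise nonadjacent vertices $u_\ell$, one for each of the $2n$ literals $\ell$ of $y$, with the following property. Put*

$$U_y=V(H)\setminus\{u_\ell:\ell\text{ is true under }y\},\qquad I_y(t)=\sum_{X\subseteq U_y\text{ independent}}t^{|X|}.$$

*Then $f(y)$ is the coefficient of $t^s$ in $I_y(t)$.*

*Proof.* Introduce a variable for each gate, obtaining a 3-CNF formula in which $y$ has exactly $f(y)$ satisfying extensions. Add the clause $v\vee\neg v$ for every variable $v$, and let $s$ be the number of clauses.

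Create a vertex for each clause and each satisfying assignment to its variables. Join two vertices when they disagree on a variable. Independent sets of size $s$ then correspond bijectively to satisfying assignments.

Let $u_\ell$ be the vertex of the added clause that makes $\ell$ false. Restricting to $U_y$ fixes $y$. Finally delete the edges $u_\ell u_{\neg\ell}$, none of which lies inside any $U_y$. ∎

The next lemma turns a signed combination at arbitrary points into a plain sum at small positive points.

**Lemma 2 (Cancellation).** *Let $p_1,\dots,p_J\in\mathbb Q^N$, $\gamma_1,\dots,\gamma_J\in\mathbb Q$ and a rational $\beta>0$ be given. In polynomial time one can compute $\delta_0\in(0,1]$ and, for any given rational $\delta\in(0,\delta_0]$, a list of $D=J(N+1)^2$ points in $(0,2\beta)^N$ such that every multi-affine polynomial $P$ satisfies*

$$\sum_{x\text{ in the list}}P(x)=D\,P(\beta\mathbf 1)+\delta\sum_{j=1}^J\gamma_j\bigl(P(p_j)-P(\beta\mathbf 1)\bigr).$$

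*Proof.* Put $Q(v)=P(\beta\mathbf 1+v)-P(\beta\mathbf 1)$. The function $t\mapsto Q(t(p_j-\beta\mathbf 1))$ has degree at most $N$. Lagrange's formula expresses its value at 1 through its values at $0,\eta,\dots,N\eta$, for any $\eta>0$. Choose $\eta$ with $N\eta\|p_j-\beta\mathbf 1\|_\infty\le\beta/(N+2)$ for all $j$.

This writes $\sum_j\gamma_jQ(p_j-\beta\mathbf 1)$ as a sum of $J(N+1)$ terms $\gamma Q(v)$, where $\gamma$ and $v$ do not depend on $P$ and $\|v\|_\infty\le\beta/(N+2)$. Choose $\delta_0\le1$ so that $|\delta_0\gamma|\le1$ for every term.

Fix one term and put $c=\delta\gamma$. Consider the $N+1$ vectors

$$v\qquad\text{and}\qquad\bigl(v_1,\dots,v_{i-1},(c+i-N-1)v_i,0,\dots,0\bigr),\quad1\le i\le N.$$

All their entries have absolute value less than $\beta$. Write $Q_i=Q(v_1,\dots,v_i,0,\dots,0)$, so that $Q_0=0$. Since $Q$ is affine in coordinate $i$, its values at these vectors sum to

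$$Q_N+\sum_{i=1}^N\Bigl(Q_{i-1}+(c+i-N-1)(Q_i-Q_{i-1})\Bigr)=cQ_N=\delta\gamma Q(v).$$

The first equality uses $\sum_{i=0}^NQ_i=\sum_{i=1}^N(N+1-i)(Q_i-Q_{i-1})$. Translate the vectors by $\beta\mathbf 1$ and collect them over all terms. ∎

To obtain an explicit threshold from Lemma 2, we must know $P(\beta\mathbf 1)$. We therefore apply it to graphs so symmetric that this value is easy to compute.

For an undirected multigraph with root $o$, define a multi-affine polynomial $R(v)$ in the edge parameters.

- In the IC model, $R(v)$ is the sum of $\prod_{e\in F}x_e\prod_{e\notin F}(1-x_e)$ over the edge sets $F$ that connect $o$ to $v$.
- In the LT model, $R(v)$ is the sum, over simple paths from $o$ to $v$, of the product of their parameters.

If all seeds of an undirected network are merged into $o$, then $\Pr[v\in A]=R(v)$. For IC, the reason is that a cascade tries each edge in at most one direction. For LT, the reason is that at most one such path to $v$ is live. In both polynomials, an edge with parameter 0 may be deleted.

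The *template* $\mathcal T$ has a root $o$, a *control node* $u_\ell$ for each literal, and $h$ *plain nodes*. Every two nodes are adjacent unless both are control nodes. Let $x$ be its vector of edge parameters.

Given a rational $\rho\in(0,1)$ and an integer $D$, form $\mathcal T_y$ as follows. Merge the control nodes of true literals into $o$. Then join each remaining control node to $o$ by $D$ extra edges with parameter $\rho$. With $R_y$ denoting $R$ in $\mathcal T_y$, put

$$P_y(x)=\sum_{v\text{ plain}}R_y(v)+\frac53\sum_{\ell\text{ false}}R_y(u_\ell).$$

**Lemma 3.** *In either model, the following hold for a suitable polynomially bounded $h$. Running times are polynomial in $D$ and the size of the other data.*

1. *$P_y(\beta\mathbf 1)$ is independent of $y$ and computable in polynomial time, for rational $\beta\in(0,1)$.*
2. *$f$ is a combination of the $P_y$. Neither $h$ nor the number of points depends on $\rho$ or $D$.*

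*Proof.* **Part 1.** At $x=\beta\mathbf 1$ all the $\mathcal T_y$ are isomorphic. The plain nodes are interchangeable, and so are the $n$ remaining control nodes.

For LT, sum the paths by dynamic programming. The state records how many nodes of each type have been used, and the type of the last one.

For IC, use the recursion of Gilbert [1959]. Let $a(i,j)$ be the probability that the part induced by $o$, $i$ plain nodes and $j$ control nodes is connected. Conditioning on the component of $o$ within this part gives

$$1=\sum_{i'\le i,\ j'\le j}\binom i{i'}\binom j{j'}\,a(i',j')\,\kappa(i',j';i,j).$$

Here $\kappa$ is the explicit probability that no edge from the component to the rest of the part is live. Since $\kappa(i,j;i,j)=1$, this determines the $a(i,j)$ recursively. For $(i,j)=(h,n)$, the summands give the distribution of the numbers of plain and control nodes connected to $o$, and hence $P_y(\beta\mathbf 1)$.

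**Part 2.** Choose plain nodes $b$ and $b'$. Give parameter 0 to all edges at $b'$ except $bb'$. Changing $x_{bb'}$ from 0 to 1 increases $P_y$ by exactly $R_y(b)$. It is therefore enough to find a known nonzero multiple of $f(y)$ among the coefficients of $R_y(b)$. Below, $\xi,t,w$ are indeterminates and all unspecified parameters are 0.

*The IC model.* Place $H$ in the template, with its vertices $u_\ell$ on the control nodes and its other vertices on plain nodes different from $b,b'$. Set

$$1-x_{uv}=w\quad(uv\in E(H)),\qquad1-x_{bu}=\xi,\qquad1-x_{ou}=\xi tw^{-\deg u}\quad(u\in V(H)).$$

If $u$ is a control node, divide the last value by $(1-\rho)^D$. The edge $ou$ and the $D$ extra edges then act as one edge with the displayed value.

The polynomial $1-R_y(b)$ sums over the edge sets that do not connect $o$ to $b$. Such a set omits $bu$ for every merged $u$, and it omits at least one of $ou,bu$ for every $u\in U_y$. So every term is divisible by $\xi^r$. The coefficient of $\xi^r$ comes from the sets that contain exactly one of $ou,bu$ for every $u\in U_y$.

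For such a set, let $X$ consist of those $u$ for which $bu$ is present. Then $o$ and $b$ are separated exactly when all edges of $H$ leaving $X$ are absent. The other edges of $H$ are free, and their factors sum to 1. Writing $e(X)$ for the number of edges inside $X$, the coefficient of $\xi^r$ is

$$\sum_{X\subseteq U_y}w^{|\partial X|}\prod_{u\in X}tw^{-\deg u}=\sum_{X\subseteq U_y}t^{|X|}w^{-2e(X)}.$$

Its coefficient of $t^sw^0$ is $f(y)$.

*The LT model.* We adapt the textbook reduction to Hamiltonian paths [Sipser 2012]. Number the vertices of $H$ from 1 to $r$, and build a digraph $\Lambda$ with junction nodes $g_0,\dots,g_r$ as follows.

- A vertex $u$ of degree $d$ gets a *row* $u^0,\dots,u^{3d+2}$, with arcs in both directions between consecutive nodes.
- Arcs lead from $g_{u-1}$ to both ends of this row, and from both ends to $g_u$.
- Each edge $e$ of $H$ gets a node $c_e$. If $e$ is the $j$th edge at $u$, add the detour $u^{3j-1}\to c_e\to u^{3j}$.
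- The *backward entry* $g_{u-1}\to u^{3d+2}$ has weight $t2^d$. All other arcs have weight 1.

Consider a Hamiltonian path from $g_0$ to $g_r$ that enters $c_e$ from $u^{3j-1}$. Suppose that it does not continue to $u^{3j}$. Then $u^{3j}$ must be entered from $u^{3j+1}$ and left towards $u^{3j-1}$. Both the predecessor and the successor of $u^{3j-2}$ must then be $u^{3j-3}$, which is impossible.

Thus the path crosses the rows in order, each from end to end, and visits each $c_e$ by a detour from a row crossed forward. The paths that cross exactly the rows in $X$ backward have total weight

$$\prod_{u\in X}t2^{\deg u}\prod_{e\in E(H)}(2-|e\cap X|).$$

This equals $2^{|E(H)|}t^{|X|}$ if $X$ is independent, and 0 otherwise.

Now place $\Lambda$ in the template. Represent each node $v$ by plain nodes $v^-,v^+$, joined by an edge with parameter $\xi$. Represent each arc $v\to v'$ by an edge from $v^+$ to $(v')^-$, with the weight of the arc as its parameter. Subdivide the backward entry of row $u_\ell$ by the control node $u_\ell$, keeping the parameter on one half and giving the other half parameter 1. Finally give the edge $og_0^-$ parameter $\xi$, and let $b=g_r^+$.

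A simple path from $o$ to $b$ that uses every $\xi$-edge starts with $og_0^-$. It uses no other edge at the root, so it avoids the merged control nodes and the extra edges. Whenever it reaches a node $v^-$, it must continue to $v^+$. These paths therefore correspond exactly to the Hamiltonian paths with $X\subseteq U_y$. Hence the coefficient of $\xi^{|V(\Lambda)|+1}t^s$ in $R_y(b)$ is $2^{|E(H)|}f(y)$. ∎

The last lemma passes from $\sigma$ to $W$.

**Lemma 4.** *Let $\lambda>0$, and suppose that a network $G=(V,E)$ satisfies*

$$\sigma(T)+k-|T|<\max_{|S|=k}\sigma(S)\qquad\text{whenever }|T|<k.\tag{2}$$

*In polynomial time one can add nodes, including a node $o^*$, and edges with parameter 0, so that every optimal set of size $k+1$ has the form $T\cup\{o^*\}$ with $T\subseteq V$. Moreover, $W(T\cup\{o^*\})=\sigma(T)+C'$ for all $T\subseteq V$, with an explicit constant $C'$.*

*Proof.* Let $\nu=|V|$. Give each node of $V$ a private leaf. Join $o^*$ to all of $V$ and to $M$ new leaves, where $\lambda M>2\nu+k+2$. A set of size $k+1$ without $o^*$ has value at most $2\nu+k+2$, so every optimal set contains $o^*$.

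With seeds $T\cup\{o^*\}$, the nodes of $V$ contribute $(1-\lambda)\sigma(T)+\lambda\nu$, and their leaves contribute $\lambda\sigma(T)$. So $C'=1+\lambda(\nu+M)$. A seed on a new leaf adds at most 1, and by (2) no optimal set has such a seed. ∎

**Theorem 4.** *In both models and for every rational $\lambda\in[0,1]$, an undirected encoding of $f$ can be computed from $\varphi$ in polynomial time.*

*Proof.* First let $\lambda=0$. Let $N$ be the number of template edges, let $J$ be the number of points in Lemma 3, and put $D=J(N+1)^2$. Build the following graph.

- Take $D$ copies of $\mathcal T$ that share only the root $o$. Call $o$ and all control nodes *selectors*.
- Give each selector two private leaves, joined to it with parameter $1/3$.
- For each $i$, join every copy of $u_{y_i}$ to every copy of $u_{\neg y_i}$ with parameter $\rho$.

The number $\nu$ of nodes is now fixed. By enlarging $h$ we may assume $\nu\ge100$. Set

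$$\rho=\nu^{-5},\qquad\beta=\nu^{-10},\qquad k=nD+1.$$

Apply Lemma 2 to the combination from Lemma 3, and use the $D$ resulting points as the parameters of the $D$ copies. The parameters at any node sum to at most $2/3+\nu\rho<1$, so the network is legal in both models. Let $S_y$ consist of $o$ and all copies of the control nodes of true literals.

*Optimal seeds are selectors.* If only the leaf edges are kept, a single seed has spread $5/3$ at a selector, $13/9$ at a leaf, and 1 elsewhere. Subadditivity and the perturbation bound give, in the full network,

$$\sigma(T)\le\tfrac53|T|+\nu^{-2}\qquad\text{for every }T.\tag{3}$$

The right side can be lowered by $2/9$ if $T$ contains a non-selector. Any $k$ selectors have spread at least $5k/3$. So optimal sets contain only selectors, and (2) holds.

*Optimal seeds form an assignment.* Let $S$ consist of $k$ selectors, and let $\operatorname{cut}(S)$ count the $\rho$-edges with exactly one end in $S$. Deleting the template edges changes $\sigma(S)$ by at most $2\nu^3\beta=2\nu^{-2}\rho$.

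After this deletion, an unseeded selector with $j$ seeded neighbours is active with probability within $2\nu^2\rho^2$ of $j\rho$. Indeed, single edges give a probability between $j\rho-j^2\rho^2/2$ and $j\rho$, and longer paths add at most $\sum_{l\ge2}(\nu\rho)^l$. Each leaf is active with one third of the probability of its selector. Hence, in the full network,

$$\Bigl|\sigma(S)-\tfrac53\bigl(k+\rho\operatorname{cut}(S)\bigr)\Bigr|\le6\nu^{-2}\rho.$$

An optimal set must therefore maximize the cut. The maximum is $nD^2$. It is attained exactly when $S$ meets each of the $n$ complete bipartite graphs in one full side. The remaining seed must then be $o$, so $S=S_y$ for some $y$.

*The value of an assignment.* Every $\rho$-edge has exactly one end in $S_y$. Merging the seeds thus leaves $D$ copies of $\mathcal T_y$ that meet only at the root, together with the leaves. So

$$\sigma(S_y)=\tfrac53k+\sum_{x\text{ in the list}}P_y(x)=C+\delta f(y).$$

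By Lemmas 2 and 3, $C$ is independent of $y$ and computable in polynomial time.

For $\lambda>0$, apply Lemma 4 to this network. ∎

**Theorem 5.** *If $d^*<\infty$, an acyclic encoding of $f$ of depth $d^*$ can be computed from $\varphi$ in polynomial time.*

*Proof.* The *sources* are a node $o$ and one node for each literal. Put $k=n+1$, and let $S_y$ consist of $o$ and the true literals. Let $\mathcal E$ list the edges of $H$ and $r-\deg u$ copies of each singleton $\{u\}$. Every vertex of $H$ lies in exactly $r$ members of $\mathcal E$.

The new template has nodes $a_u$ for $u\in V(H)$, nodes $c_e$ for $e\in\mathcal E$, and a node $\tau$. It has all arcs from the sources to the $a$-nodes, from the $a$-nodes to the $c$-nodes, and from the $c$-nodes to $\tau$. Let $N$ be the number of these arcs, and put $\beta=1/(2N)$. In the IC model with $\lambda=1$, also add a node $\tau'$ and an arc $\tau\to\tau'$ with fixed parameter 0.

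For a set $S$ of sources, let $P_S(x)$ be the contribution of the non-source nodes to $W(S)$. In the LT model, let $P^-_S$ be the corresponding polynomial with $\tau$ deleted. At $x=\beta\mathbf 1$, the number of active $a$-nodes is binomial, and given this number the states of the $c$-nodes are independent and identically distributed. So $P_S(\beta\mathbf 1)$ and $P_S^-(\beta\mathbf 1)$ depend only on $|S|$ and are computable in polynomial time.

Next we express $f$ as a combination. Let $\pi\in(0,1)$. Put parameter $\pi$ on the arc from $\neg\ell$ to $a_u$ if $u=u_\ell$, and on the arc from $o$ to $a_u$ for every other $u$. Unspecified parameters are 0. Under $S_y$, the active $a$-nodes then form a random set $X\subseteq U_y$ that contains each element independently with probability $\pi$. We isolate a quantity of the form

$$Z=\mathbb E\prod_{e\in\mathcal E}\psi(|e\cap X|).$$

- *LT model.* Give parameter $1/2$ to the arcs $a_u\to c_e$ with $u\in e$. Then $P_{S_y}-P^-_{S_y}=\lambda(1-Z)$, with $\psi(j)=1-j/2$.
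- *IC model.* Give those arcs parameter $\alpha$, and give all arcs into $\tau$ parameter $\alpha'$. Then $\Pr[\tau\in A]=1-Z$, with $\psi(j)=1-\alpha'(1-(1-\alpha)^j)$. By (1), subtracting from $P_{S_y}$ its value at $\alpha'=0$ leaves $(1-\lambda)(1-Z)$ if $\lambda<1$. If $\lambda=1$ it leaves $1-Z$, the contribution of $\tau'$. These are polynomial identities, so we may take $\alpha=-1$ and $\alpha'=-1/3$. This gives $\psi(j)=(4-2^j)/3$.

In both models $\psi(0)=1$, $\psi(1)>0$ and $\psi(2)=0$. Therefore

$$Z=(1-\pi)^{r-n}\,I_y\!\left(\frac{\pi\,\psi(1)^r}{1-\pi}\right).$$

Interpolation over $r+1$ values of $\pi$ expresses $f(y)$ as a constant plus a fixed linear combination of values of $P_{S_y}$ and, for LT, of $P^-_{S_y}$. Let $\Phi(S)$ be the same expression with $S$ in place of $S_y$.

Apply Lemma 2 to $P$ and, for LT, to $P^-$, with a common $\delta$. For each point, build a copy of the corresponding template on the shared sources. The choice of $\beta$ makes all parameters legal. Sources have no entering arcs, so the contributions of the copies add. For every set $S$ of sources, their total is

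$$C(|S|)+\delta\,\Phi(S),\qquad\text{where }\Phi(S_y)=f(y),\tag{4}$$

and $C(\cdot)$ is computable in polynomial time.

It remains to force the seeds. Divide the sources into the *groups* $\{o\}$ and $\{y_i,\neg y_i\}$. Give each group $M$ private sinks, each with an arc from every member of the group. These arcs have parameter 1 for IC and 0 for LT. Put $\mu=1$ for IC and $\mu=\lambda$ for LT. An unseeded sink contributes $\mu$ if its group contains a seed, and 0 otherwise.

Choose $M$ with $\mu M>\nu_0+k$, where $\nu_0$ counts the nodes other than these sinks. Every optimal set then meets all $n+1$ groups, so it is some $S_y$. Under every $S_y$, the sources and sinks contribute $k(1+\mu M)$. Together with (4), this gives an encoding. ∎

### 3.4 Networks with Simple Parameters

The encodings above use parameters with many binary digits. On directed networks this can be avoided.

**Theorem 6.** *For every rational $\lambda\in[0,1]$, MAX remains $\mathrm{NP}^{\mathrm{PP}}$-complete and EVAL remains PP-complete on directed IC networks with all probabilities equal to $1/2$. The same holds for directed LT networks whose weights have numerators and denominators written in unary.*

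*Proof.* Start from the network $G=(V,E)$ of Theorem 4 for $\lambda=0$. We build a network with objective $W'$, which gives informed nodes weight $\lambda'=\lambda$ for IC and $\lambda'=0$ for LT. Let $B$ be an integer to be fixed at the end. We write $\approx$ for equality up to an error $\mathrm{poly}(\nu,B)2^{-B}$ that is uniform over seed sets.

*Replacing the arcs.* For each arc $e=(u,v)$ choose an exit parameter $\omega_e$. For IC it is 1. For LT it is $1/3$ on leaf arcs and $1/(3\nu)$ on the others. Let the binary number $0.b_1\dots b_B$ approximate $x_e/\omega_e$ from below, within $2^{-B}$.

Replace $e$ by a path $w_{B+1}\to\dots\to w_1\to v$, with parameter $\omega_e$ on its last arc and $1/2$ on the others. Whenever $b_j=1$, add an arc $u\to w_j$ with parameter $1/2$ and, for IC, raise the parameter of $w_{j+1}\to w_j$ to 1. Given that $u$ is active, $w_j$ is then active with probability $0.b_j\dots b_B$.

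For IC, finally replace each arc of parameter 1 by $3B$ disjoint two-arc paths with parameters $1/2$. All of these paths fail with probability at most $2^{-B}$.

For seeds in $V$, the process induced on $V$ follows the original model with parameters $\approx x_e$. For IC, a node of $V$ is informed with probability $\approx0$, since this requires all the paths of some exit to fail. The gadgets for the arcs leaving $u$ are entered only from $u$. They therefore contribute $\kappa_u\Pr[u\in A]$, where $\kappa_u\le\mathrm{poly}(\nu,B)$ can be computed step by step along the gadgets.

*Equalizing the nodes.* Take an integer $K=\mathrm{poly}(\nu,B)$ with $K\ge3(B+2)+\max_u\kappa_u$. A new path of $l$ arcs leaving $u$, with parameters $1/2$, contributes $(1+\lambda')(1-2^{-l})\Pr[u\in A]$.

Put $\zeta=(K-1-\kappa_u)/(1+\lambda')$ and attach $\lceil\zeta\rceil$ such paths to $u$. For each $l\le B$ at which $\lceil\zeta\rceil-\zeta$ has binary digit 1, one path has length $l$. The remaining paths have length $B$. Then

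$$W'(S)\approx K\sigma(S)\qquad\text{for all }S\subseteq V.$$

*Forcing the seeds for IC.* Give each $v\in V$ a new source $v^*$, with $3B$ two-arc paths to $v$ and $M$ private out-neighbours. All new parameters are $1/2$. Choose $M/2$ larger than $k$ plus the number of nodes other than these private out-neighbours. Optimal sets then consist of starred nodes. For $|S|=k$, the set $\{v^*:v\in S\}$ has value $\approx K\sigma(S)$ plus a known constant.

*Forcing the seeds for LT.* A seed on an attached path has spread at most 2. A seed in a gadget ending at $v$ has spread at most $B+1+W'(\{v\})/3$, because the exit is live with probability at most $1/3$. By (3), this is at most $K$ for large $B$. Also by (3), every $T\subseteq V$ with $|T|<k$ satisfies

$$W'(T)+K(k-|T|)<\tfrac53Kk-1,$$

and the right side is below the optimum. By subadditivity, optimal sets lie in $V$ and (2) holds in the new network. If $\lambda>0$, apply Lemma 4.

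In both models, the optimum is now $\approx C''+K\delta\max f$ for a known constant $C''$, and the seed set corresponding to $S_y$ has value $\approx C''+K\delta f(y)$. Since $\log(1/\delta)$ is polynomial, a polynomial $B$ makes all errors smaller than $\delta/2$. The threshold $C''+K\delta(m-\frac12)$ completes both reductions. ∎

## 4 Solutions

Theorem 1 concerns exact optimization. Its gap $\delta$ is exponentially small, so it does not affect the ratio $1-1/e-\epsilon$ that Wang et al. [2015] obtain from greedy selection with sampling. Here we classify greedy selection with exact marginal gains, where ties are broken by node index.

**Theorem 7.** *Consider the IC model with any rational $\lambda\in[0,1]$, or the LT model with any rational $\lambda\in(0,1]$. Deciding whether the exact greedy algorithm with a given budget selects a given node is $\mathrm P^{\mathrm{PP}}$-complete, even on acyclic networks of depth $d^*$.*

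*Proof.* Binary search with an EVAL oracle computes $W$ exactly, which gives membership.

For hardness, fix a polynomial-time machine with a PP oracle, and an input. We may assume that the machine makes exactly $n$ queries and accepts exactly when the last answer is yes. Each answer is the strict majority value of a polynomial-time predicate over strings $z$ of a fixed length.

Consider the $i$th query made after the answers $y_1,\dots,y_{i-1}$. Let $f_i(y_1,\dots,y_i)$ count the strings $z$ on which its predicate has value $y_i$. This is the counting function of a circuit that can be built in polynomial time. It is larger by at least 1 for the correct value of $y_i$ than for the wrong one.

Number the groups of sources from 0 to $n$, with $\{o\}$ first. For each $i\ge1$, attach the template copies of Theorem 5 for $f_i$ to groups $0,\dots,i$. Let $\Phi_i$ and $\delta_i$ be the function and the scale in (4).

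Expanding over live-arc graphs shows that $|P_S(x)|$ is at most the number of template nodes times $\prod_e(1+2|x_e|)$, and likewise for $P^-_S$. We can therefore compute a number $\Gamma\ge1$ that bounds every $|\Phi_i(S)|$. Put $\delta_i=\eta^i$, where $\eta<1/(2n\Gamma)$ is below all the values $\delta_0$ from Lemma 2. Give group $i$ exactly $(n+1-i)M$ sinks of the kind used in Theorem 5, with $\mu M>\nu_0+1$. The budget is $n+1$.

Suppose that the algorithm has selected one node from each group before $i$, and nothing else. A member of group $i$ gains at least $(n+1-i)\mu M$. Any other node gains at most $(n-i)\mu M+\nu_0+1$. So the algorithm handles the groups in order.

For $i\ge1$, compare the two members of group $i$. They give the same contributions from the sources, the sinks and the copies for $f_j$ with $j<i$. They also give the same first term of (4) for every $j\ge i$. The copies for $f_i$ favour the correct answer by at least $\eta^i$. The later copies alter the comparison by at most $2n\Gamma\eta^{i+1}<\eta^i$.

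By induction, the algorithm selects the correct answer to every query. It therefore selects $y_n$ exactly when the machine accepts. ∎

## 5 Conclusion

In the IC and LT models, a single network can represent any counting function of a Boolean assignment in the values of its competing seed sets. As a result, information coverage maximization is $\mathrm{NP}^{\mathrm{PP}}$-complete for every rational weight $\lambda\in[0,1]$, including classical influence maximization, and threshold evaluation is PP-complete. The critical depth determines when this happens on acyclic networks.

Our methods leave two cases open. The first is undirected networks with uniform parameters, meaning a common probability for IC or inverse-degree weights for LT. The second is the exact greedy algorithm in the LT model with $\lambda=0$.
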